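# A COMPUTER BUDGET IS WORTH A POISSON SAMPLE, UP TO A FACTOR $e$: MINIMAX EFFICIENCY OF PREEMPTIVE SIMULATION WITH BOUNDED MEAN RUN TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a simulator whose independent runs take a random time that may be heavy tailed and may depend on the output in any way. Suppose that the mean run time is at most a known constant $m$, and that runs can be suspended and resumed at no cost. We give a schedule that uses at most $c$ units of computer time and whose completed outputs assign to every event at most $e$ times its probability under an i.i.d. sample of Poisson$(c/m)$ size. Consequently, in every decision problem with nonnegative loss, the minimax risk over such simulators is within a factor $e$ of the minimax risk for the Poisson sample. The constant $e$ cannot be improved. If the minimax error probability has exponent $I$ per sample, then it has exponent exactly $(1-e^{-I})/m$ per unit of computer time. The same exponent holds for dependent output when steps can be retried from a checkpoint and have conditional mean run time at most $m$.

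## 1 INTRODUCTION

Consider estimating $\alpha=EX$ with $c$ units of computer time, when a copy of $X$ takes a random time $\tau$ to generate. The usual estimator $\alpha(c)$ executes runs one after another and averages those that finish. Glynn and Whitt (1992) show that its central limit behavior is governed by the product $E\tau\cdot\mathrm{var}(X)$. Glynn and Juneja (2008) propose to judge it instead by the exponent $\beta$ in
$$P(|\alpha(c)-\alpha|>\epsilon)=e^{-\beta c+o(c)},$$
and compute $\beta$ under exponential moment conditions. They also point out that a heavy tailed $\tau$ can force $\beta=0$, however small $E\tau$ is. A single run may consume the entire budget.

This leaves open how large $\beta$ can be made. The user chooses both the statistic and the way the processor is shared among runs. Giving up on long runs protects the budget, but it biases the sample when $\tau$ and $X$ are dependent.

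In this article we solve the minimax version of this problem. We assume a known bound $E\tau\le m$, and that runs can be suspended and resumed at no cost. We construct a schedule, depending only on $c$ and $m$, such that for every event $B$,
$$P(\text{completed outputs}\in B)\le e\cdot P\big((X_1,\dots,X_M)\in B\big). \tag{1}$$
Here the $X_i$ are i.i.d. copies of $X$, and $M$ is an independent Poisson variable with mean $c/m$. The inequality holds for every $c>0$ and for outputs in any standard Borel space. It has the following consequences under the same assumptions.

- In every decision problem with nonnegative loss, the minimax risk with budget $c$ lies between $1$ and $e$ times the minimax risk for the Poisson sample. For $c\ge m$, no smaller constant than $e$ works (Theorem 2).
- If the minimax error probability from $n$ samples is $e^{-nI+o(n)}$, then the minimax exponent in computer time is (Theorem 3)
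$$\beta^*=\frac{1-e^{-I}}{m}. \tag{2}$$
- If $\mathrm{var}(X)\le\sigma^2$ with $\sigma$ known, then $\beta^*=(1-\sigma/\sqrt{\sigma^2+\epsilon^2})/m$, which is asymptotic to $\epsilon^2/(2\sigma^2m)$ as $\epsilon\to0$. Thus the Glynn–Whitt product also governs large deviations, with no higher moments of $X$ or $\tau$.

We also treat regenerative simulation, the ordinal optimization problem of Glynn and Juneja (2004), and dependent output. Proposition 2 shows that knowledge of $m$ cannot be dispensed with.

Earlier work on random run times mostly analyzes runs that are not interrupted. Glynn and Heidelberger (1990, 1991) study bias under a deadline. Murray et al. (2016) remove the limiting length bias of a Markov chain by interleaving an extra chain. Zamparo (2023) proves general large deviation principles for renewal-reward processes.

The closest result that we know is due to Alt et al. (1996). They use random restarts to make the probability that *no* run finishes at most $e\cdot e^{-c/m}$, and note that exponential run times force $e^{-c/m}$. This is (1) for one event, namely that the sample is empty. The new point is that one schedule achieves the same constant for all events together. On the statistical side, the fixed-sample exponent for the variance class is due to van Parys and Zwart (2026), and our estimator is of the type introduced by Catoni (2012).

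The schedule was suggested by the classical fact that a stationary preemptive last-come first-served M/G/1 queue has Poisson departures (Kelly 1979). Starting such a queue empty at load $\rho<1$ costs a factor $1/(1-\rho)$. That is harmless on the logarithmic scale of (2), but (1) requires $\rho=1$. We instead skip the idle periods, compute the exact law of the completed runs, and bound it by a sharp renewal inequality.

Section 2 contains the results and the main proofs. The remaining proofs are in Section 3.

## 2 FRAMEWORK

### 2.1 Preliminaries

Let $X$ take values in a standard Borel space $\mathcal X$, and let $\tau\in(0,\infty)$. Until Section 2.4, the *runs* $(X_i,\tau_i)$ are independent copies of $(X,\tau)$.

A *procedure with budget $c$* works in stages. At each stage it selects a new or suspended run and a time slice, using its past observations and its own randomness. The run advances until the slice ends or until it has received $\tau_i$ units of time in all. In the latter case it *finishes* and $(X_i,\tau_i)$ is revealed. Otherwise the procedure learns only that the run is unfinished. The number of stages is almost surely finite, and the total time used is at most $c$. The procedure then makes a decision. Only time spent on runs is charged.

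**The stack schedule.** Given $c,m>0$, put $\lambda=1/m$ and draw the points $t_1<\dots<t_M$ of a Poisson process of rate $\lambda$ on $[0,c]$. Start a virtual clock at $0$.

1. When the clock reaches $t_i$, release a new run and place it on top of a stack.
2. Always work on the top run, and remove it when it finishes. During this work the clock advances with computer time.
3. When the stack is empty, move the clock to the next $t_i$ at no cost.
4. Stop when all $M$ runs have finished or $c$ units of computer time have been used.

A run that finishes exactly at a release or at the end of the budget counts as finished.

The configuration $\Xi=\{(t_i,X_i,\tau_i):i\le M\}$ is a Poisson process with intensity
$$\mu=\lambda\,dt\otimes\mathrm{Law}(X,\tau)\quad\text{on }[0,c]\times\mathcal X\times(0,\infty).$$
For a finite configuration $\xi$ with distinct release times, let $T(\xi)$ be the sum of its run times. Let $C(\xi)\subset\xi$ be the set of runs that the schedule finishes. The *completed outputs* are the $X_i$ in $C(\Xi)$, listed in order of release.

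**Assumption 1** *$E\min(\tau,c)\le m$.*

This holds for every $c$ if $E\tau\le m$. It also allows $E\tau=\infty$ if $m$ is chosen to depend on $c$.

### 2.2 A Sharp Bound for Independent Replications

Put $f(s)=\lambda P(\tau>s)$ for $s\ge0$, and let $f^{*k}$ be its $k$-fold convolution on $[0,\infty)$. Define
$$w(a)=1+\sum_{k\ge1}\frac ak\,f^{*k}(a)\quad(a\ge0),\qquad w(a)=0\quad(a<0).$$

**Theorem 1** *For every measurable $H\ge0$,*
$$EH(C(\Xi))=E\big[H(\Xi)\,w(c-T(\Xi))\big]. \tag{3}$$
*Under Assumption 1, $1\le w\le e$ on $[0,c]$. Hence, for every event $B$,*
$$P(\Xi\in B,\,T(\Xi)\le c)\le P(C(\Xi)\in B)\le e\,P(\Xi\in B,\,T(\Xi)\le c). \tag{4}$$
*In particular, (1) holds under Assumption 1.*

Taking $B$ to be the whole space gives $P(T(\Xi)\le c)\ge1/e$. This is the compound Poisson case of Feige's conjecture, recently proved in general by Fu et al. (2026) and by Nie and Wei (2026). We do not use their results.

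The proof needs three lemmas. The first measures the ways of adding $k$ runs to $\xi$ so that exactly the added runs are left unfinished. Set
$$J_k(\xi)=\frac1{k!}\int \mathbf 1\{C(\xi\cup\{z_1,\dots,z_k\})=\xi\}\,\mu(dz_1)\cdots\mu(dz_k),$$
with $J_0(\xi)=\mathbf 1\{C(\xi)=\xi\}$.

**Lemma 1** *Let $a=c-T(\xi)$. If $a<0$, then every $J_k(\xi)$ is zero. If $a\ge0$, then $J_0(\xi)=1$ and $J_k(\xi)=(a/k)f^{*k}(a)$ for $k\ge1$.*

**Proof.** The claims for $a<0$ and for $k=0$ are immediate. Let $a\ge0$ and $k\ge1$.

In virtual time, the schedule is an ordinary preemptive last-come first-served queue, idle periods included. It is stopped at the first time $t^*$ at which its cumulative busy time equals $c$, if there is such a time. Necessarily $t^*\ge c$.

Consider first the queue fed by $\xi$ alone, on the whole half-line. Let $D(t)$ be its cumulative idle time, and put $L=D(c)$. Its remaining work at time $c$ is $T(\xi)-(c-L)=L-a$, so $L\ge a$. Nothing is released after time $c$. Therefore, for $y\ge0$,
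$$\text{all of }\xi\text{ is finished by time }c+y\iff y\ge L-a, \tag{5}$$
and in that case $D(c+y)=y+a$.

Now add $k$ runs with release times $t'_1<\dots<t'_k<c$ and run times $\tau'_1,\dots,\tau'_k$. We ignore the null set on which some $t'_i$ is a release or completion time of the $\xi$-queue.

Suppose that some $t'_i$ lies in a busy period of the $\xi$-queue, and take the first such $i$. The earlier added runs lie beneath every run of $\xi$ that is present, so they have not disturbed $\xi$. Added run $i$ is thus placed above an unfinished run of $\xi$, which cannot finish before it does. The set of finished runs cannot then be $\xi$.

We may therefore assume that all the $t'_i$ lie in idle periods of the $\xi$-queue. The runs of $\xi$ are then served exactly as if they were alone, and the added runs are served only during these idle periods. Put
$$y_i=D(t'_i),\qquad a_i=y_{i+1}-y_i\ \ (i<k),\qquad a_k=y_1+a-y_k .$$
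We claim that the set of finished runs is $\xi$ if and only if
$$y_1\ge L-a\quad\text{and}\quad\tau'_i>a_i\ \text{ for all }i. \tag{6}$$

Suppose that the finished set is $\xi$. No added run finishes, so the budget is exhausted and the server is busy throughout $[t'_1,t^*]$. Its total idle time is $y_1$, whence $t^*=c+y_1$. By (5), $y_1\ge L-a$ and $D(t^*)=y_1+a$. Added run $i$ receives all the idle time of the $\xi$-queue between $t'_i$ and $t'_{i+1}$, where $t'_{k+1}=t^*$. This amount is $a_i$, so (6) holds.

Conversely, assume (6). By (5), all of $\xi$ is finished by time $c+y_1$, and $D(c+y_1)=y_1+a$. For $i<k$, added run $i$ receives $a_i<\tau'_i$ before added run $i+1$ covers it. Added run $k$ receives $a_k<\tau'_k$ by time $c+y_1$. So no added run finishes by that time, the server is busy on $[t'_1,c+y_1]$, and $t^*=c+y_1$. This proves the claim.

The map $D$ carries Lebesgue measure on the idle part of $[0,c]$ to Lebesgue measure on $[0,L]$. Integrating out the added run times and outputs gives
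$$J_k(\xi)=\int_{L-a\le y_1<\dots<y_k\le L}\ \prod_{i=1}^k f(a_i)\,dy_1\cdots dy_k .$$
Here $a_i\ge0$ and $\sum_i a_i=a$. For fixed $a_1,\dots,a_{k-1}$, the variable $y_1$ ranges over an interval of length $a_k$. Thus $J_k(\xi)$ is the integral of $a_k\prod_i f(a_i)$ over the simplex, with respect to $da_1\cdots da_{k-1}$. By symmetry the factor $a_k$ may be replaced by $a/k$. ■

For a bounded function $g\ge0$ on $[0,a]$, define
$$u_g(x)=\sum_{k\ge1}g^{*k}(x),\qquad U_g(x)=1+\int_0^xu_g(y)\,dy .$$
The estimate $g^{*k}(x)\le\|g\|_\infty^k x^{k-1}/(k-1)!$ gives uniform convergence, and justifies the termwise operations below. Call $g$ *admissible* if it is also nonincreasing and right-continuous, with $\int_0^ag\le1$.

**Lemma 2** *If $a>0$ and $g$ is admissible, then $a\,u_g(a)\le U_g(a)$.*

Lemma 2 is an analytic form of the maximal inequality for the workload of an M/G/1 queue with load at most one. A direct proof is given in the appendix.

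**Lemma 3** *If $a>0$ and $g$ is admissible, then $\sum_{k\ge1}(a/k)g^{*k}(a)\le e-1$.*

**Proof.** Let $h=1/a$ on $[0,a]$. For $0\le v\le1$ the function $g_v=(1-v)g+vh$ is admissible. Put
$$G(v)=\sum_{k\ge1}\frac ak\,g_v^{*k}(a).$$
Write $g_v^{*0}$ for the unit mass at zero. Since $(1-v)(h-g)=h-g_v$,
$$(1-v)G'(v)=a\sum_{k\ge1}\big((h-g_v)*g_v^{*(k-1)}\big)(a)=U_{g_v}(a)-a\,u_{g_v}(a).$$
This is nonnegative by Lemma 2. As $h^{*k}(a)=1/(a\,(k-1)!)$, we obtain
$$G(0)\le G(1)=\sum_{k\ge1}\frac1{k!}=e-1 .\qquad\blacksquare$$

**Proof.** [**Theorem 1**] The multivariate Mecke formula (Last and Penrose 2017, Chapter 4) states that for measurable $G\ge0$,
$$E\sum_{\zeta\subset\Xi,\ |\zeta|=k}G(\Xi\setminus\zeta,\zeta)=\frac1{k!}\int EG(\Xi,\{z_1,\dots,z_k\})\,\mu(dz_1)\cdots\mu(dz_k).$$
Take $G(\xi,\zeta)=H(\xi)\mathbf 1\{C(\xi\cup\zeta)=\xi\}$ and sum over $k\ge0$. On the left only $\zeta=\Xi\setminus C(\Xi)$ contributes. Hence
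$$EH(C(\Xi))=E\Big[H(\Xi)\sum_{k\ge0}J_k(\Xi)\Big],$$
and Lemma 1 gives (3).

Clearly $w(0)=1$ and $w\ge1$ on $[0,c]$. Under Assumption 1, $\int_0^af=\lambda E\min(\tau,a)\le1$ for $0<a\le c$. So $f$ is admissible on $[0,a]$, and Lemma 3 gives $w(a)\le e$. ■

We next show that no procedure has a better guarantee. A *decision problem* consists of a class $\mathcal Q$ of laws on $\mathcal X$ and a loss $\ell(Q,d)\ge0$ for decision $d$.

Let $R(c,m)$ be the minimax expected loss over procedures with budget $c$. The worst case is taken over all laws of $(X,\tau)$ with $\mathrm{Law}(X)\in\mathcal Q$ and $E\tau\le m$. Let $R^\circ(\nu)$ be the minimax expected loss over randomized rules that observe an i.i.d. sample of independent Poisson$(\nu)$ size.

**Theorem 2** *For every decision problem and all $c,m>0$,*
$$R^\circ(c/m)\le R(c,m)\le e\,R^\circ(c/m). \tag{7}$$
*For each $c\ge m$, the constant $e$ is the smallest that is valid for all decision problems.*

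**Proof.** Apply any rule for the Poisson sample to the completed outputs of the stack schedule. By Theorem 1 its expected loss grows by a factor of at most $e$. This gives the upper bound.

For the lower bound, let $\tau$ be exponential with mean $m$ and independent of $X$. By memorylessness, whichever runs a procedure selects, completions occur at the points of a Poisson process of rate $1/m$ in computer time. The outputs are i.i.d. and independent of these points. An observer of a Poisson$(c/m)$ sample can attach ordered uniform times in $[0,c]$ to it, and so imitate the procedure exactly.

For sharpness, fix $0<q<m/c$. Let $Q_\pm$ put mass $q$ at $\pm1$ and mass $1-q$ at $0$. The task is to guess the sign, with zero-one loss. Then $R^\circ(c/m)\le\frac12e^{-qc/m}$.

Choose $b>c$ with $qb<m$. Let $\tau=b$ when $X\ne0$, and $\tau=m-qb$ otherwise, so that $E\tau\le m$. No run with $X\neq0$ can finish, and the observations of any procedure have the same law under both signs. Hence $R(c,m)\ge\frac12$. Now let $q\uparrow m/c$. ■

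With $p$ parallel processors and a common deadline $c$, independent stacks give (1) with a Poisson$(pc/m)$ sample and the constant $e^p$. For $c\ge m$, the same example shows that $e^p$ is optimal.

### 2.3 The Optimal Large Deviations Efficiency

Suppose that the loss takes values in $[0,1]$. The main example is $\ell(Q,d)=\mathbf 1\{|d-\alpha(Q)|>\epsilon\}$. Let $r_n$ be the minimax risk from exactly $n$ i.i.d. samples.

**Theorem 3** *If $-n^{-1}\log r_n\to I\in[0,\infty)$, then*
$$\lim_{c\to\infty}-\frac1c\log R(c,m)=\frac{1-e^{-I}}m .$$

**Proof.** Put $\nu=c/m$ and $p_n=e^{-\nu}\nu^n/n!$. Conditioning on the sample size gives
$$\sup_np_nr_n\le R^\circ(\nu)\le\sum_np_nr_n .$$
For each $\delta>0$ there is a constant $K$ with $r_n\le Ke^{-n(I-\delta)}$ for all $n$. The sum is therefore at most $K\exp(-\nu(1-e^{-I+\delta}))$.

For $n=\lfloor\nu e^{-I}\rfloor$, Stirling's formula gives $\log p_n=-\nu+nI+\nu e^{-I}+O(\log\nu)$. Hence
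$$\log(p_nr_n)=-\nu(1-e^{-I})+o(\nu). \tag{8}$$
Apply (7) and let $\delta\downarrow0$. ■

Theorem 1 also gives explicit bounds for finite $c$. Let $\sum'$ denote a sum over the runs completed by the stack schedule, an empty sum being zero. Markov's inequality and (1) show that, for any measurable real function $\varphi$,
$$P\Big(\sum{}'\varphi(X_i)\ge0\Big)\le e\,\exp\Big(-\frac cm\big(1-Ee^{\varphi(X)}\big)\Big). \tag{9}$$
We use the odd, increasing function $\psi(x)=\log(x+\sqrt{1+x^2})$. The estimators below are set to zero if no run finishes.

**Corollary 1** *Let $X$ be real, with $\alpha=EX$, $\mathrm{var}(X)\le\sigma^2$ and $E\tau\le m$, where $\sigma,m>0$ are known. Given $\epsilon>0$, put $s=\sqrt{\sigma^2+\epsilon^2}$ and $\theta=\epsilon/(\sigma s)$. Let $\hat\alpha$ solve $\sum'\psi(\theta(X_i-\hat\alpha))=0$. Then, for every $c>0$,*
$$P(|\hat\alpha-\alpha|>\epsilon)\le2e\,\exp\Big(-\frac cm\Big(1-\frac\sigma s\Big)\Big). \tag{10}$$
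*No family of procedures has a larger worst-case exponent over this class of laws.*

**Proof.** An error implies $\sum'\varphi_+(X_i)\ge0$ or $\sum'\varphi_-(X_i)\ge0$, where $\varphi_\pm(x)=\psi(\theta(\pm(x-\alpha)-\epsilon))$. By Jensen's inequality,
$$Ee^{\varphi_\pm(X)}\le-\theta\epsilon+\sqrt{1+\theta^2s^2}=\frac\sigma s .$$
So (9) gives (10).

Optimality follows from Theorem 3 and the value $I=\log(s/\sigma)$ of van Parys and Zwart (2026), which we verify for completeness. The calculation above gives $r_n\le2(\sigma/s)^n$.

For the reverse bound take $\epsilon'>\epsilon$ and $s'=\sqrt{\sigma^2+\epsilon'^2}$. The two laws on $\{-s',s'\}$ with means $\pm\epsilon'$ have variance $\sigma^2$. For even $n$, each sample with equally many positive and negative values has the same probability under both. These samples have total probability at least $(\sigma/s')^n/(n+1)$, so $r_n$ is at least half of this. Since $r_n$ is nonincreasing, letting $\epsilon'\downarrow\epsilon$ identifies $I$. ■

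To state (10) at confidence $1-\delta$, suppose that $z=\log(2e/\delta)<c/m$, and choose $\epsilon$ so that the right side of (10) equals $\delta$. With probability at least $1-\delta$,
$$|\hat\alpha-\alpha|\le\frac1{1-mz/c}\sqrt{\frac{2\sigma^2m\,z}{c}} .$$
This is a sub-Gaussian bound with the Glynn–Whitt constant and a hard budget.

The exponent (2) is a worst case over run-time laws, and a particular law may allow more. Constant run times, for example, give $I/m$. The next result shows that in the variance class this advantage disappears to first order as $\epsilon\to0$, for every run-time law.

**Proposition 1** *Fix a law $F$ on $(0,\infty)$ with finite mean $m$. Let $R_F(c,\epsilon)$ be the minimax probability of an error larger than $\epsilon$, over all laws of $(X,\tau)$ with $\tau\sim F$ and $\mathrm{var}(X)\le\sigma^2$. Procedures may depend on $F$. Then the lower and upper limits of $-c^{-1}\log R_F(c,\epsilon)$ as $c\to\infty$ are both asymptotic to $\epsilon^2/(2\sigma^2m)$ as $\epsilon\downarrow0$.*

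In contrast, knowledge of the scale $m$ matters. This parallels the logarithmic price of an unknown run-time law for Las Vegas algorithms (Luby, Sinclair and Zuckerman 1993).

**Proposition 2** *Suppose that $\mathcal Q$ contains two laws whose means differ by more than $2\epsilon$. Take any family of procedures indexed by $c$ and not depending on $m$. Let $p(c,m)$ be its worst-case probability of an error larger than $\epsilon$, over $\mathrm{Law}(X)\in\mathcal Q$ and $E\tau\le m$. Put $\beta(m)=\liminf_{c\to\infty}-c^{-1}\log p(c,m)$. Then*
$$\int_0^\infty\beta(m)\,dm\le4 .$$

When $I>0$, no such family can therefore attain even a fixed positive fraction of (2) for all $m$. Both propositions are proved in the appendix.

We now give two applications. In regenerative steady-state simulation a run is a cycle, with reward $Y$ and length $\tau$. We identify its length with its computer time. The steady-state mean is $\alpha=EY/E\tau$, and the time-average variance constant is $\sigma^2=E(Y-\alpha\tau)^2/E\tau$.

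**Corollary 2** *Fix a law of $(Y,\tau)$ with $E|Y|<\infty$, $E\tau=m<\infty$ and $0<\sigma^2<\infty$. Use the stack schedule with this $m$, put $\theta=\epsilon/\sigma^2$, and let $\hat\alpha$ solve $\sum'\psi(\theta(Y_i-\hat\alpha\tau_i))=0$. There is a function $\beta(\epsilon)$, asymptotic to $\epsilon^2/(2\sigma^2)$ as $\epsilon\downarrow0$, such that*
$$P(|\hat\alpha-\alpha|>\epsilon)\le2e\cdot e^{-\beta(\epsilon)c}\quad\text{for all }c>0 .$$

**Proof.** Put $Z=Y-\alpha\tau$. Apply (9) with $X=(Y,\tau)$ and $\varphi_\pm=\psi(\theta(\pm Z-\epsilon\tau))$. As before, an error makes one of the two sums nonnegative. With $\chi(x)=\sqrt{1+x^2}-1$,
$$1-Ee^{\varphi_\pm}=\frac{\epsilon^2m}{\sigma^2}-E\chi(\theta(\pm Z-\epsilon\tau)).$$
The function $\chi$ is 1-Lipschitz and at most $x^2/2$. Hence $\epsilon^{-2}\chi(\theta(\pm Z-\epsilon\tau))$ is bounded by $Z^2/(2\sigma^4)+\tau/\sigma^2$. It converges pointwise to $Z^2/(2\sigma^4)$. By dominated convergence, $1-Ee^{\varphi_\pm}\sim\epsilon^2m/(2\sigma^2)$. ■

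Thus the error probability decays exponentially without geometric ergodicity or exponential moments of the cycle.

In ordinal optimization there are $d$ independent simulators, and a procedure may allocate time among them adaptively. Suppose that simulator $j$ has mean run time at most a known $m_j$. Let $P^\circ$ denote the model with the same output laws, but with exponential run times of means $m_j$ that are independent of the outputs.

**Corollary 3** *Let $c>d^2$. For every procedure $A$ with budget $c-d\sqrt c$ there is a procedure $A'$ with budget $c$ such that, for all such simulators and all sets $G$ of decisions,*
$$P(A'\in G)\le e^{d\lceil\sqrt c\,\rceil}\,P^\circ(A\in G).$$

So false-selection exponents that are attainable with exponential run times are attainable with all run times obeying the mean bounds, at every configuration of output laws simultaneously.

**Proof.** Under $P^\circ$, the decision of $A$ is a randomized function of $d$ independent marked Poisson processes on $[0,c]$. Process $j$ is indexed by the time given to simulator $j$, and records its completions and outputs.

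Replace process $j$ by $\lceil\sqrt c\,\rceil$ consecutive blocks of length $\sqrt c$. Each block consists of the pairs $(t_i,X_i)$ completed by an independent stack schedule with parameters $(\sqrt c,m_j)$. By Theorem 1, the joint law of all blocks is at most $e^{d\lceil\sqrt c\rceil}$ times the Poisson law.

Let $A'$ execute $A$ on these processes, generating a block only when $A$ first needs it. For each simulator, the time spent exceeds the time used by $A$ by at most $\sqrt c$. ■

### 2.4 Large Deviations Under General Dependence

Now suppose that, given $X_1,\dots,X_{n-1}$, an attempt at step $n$ produces $(X_n,\tau_n)$ according to a kernel $K_n(X_1,\dots,X_{n-1};dx,dt)$. Let $Q$ be the law of the sequence $(X_n)$ generated by these kernels. Later steps cannot be started early, so the stack schedule is unavailable.

**Assumption 2** *For every $n$ and every history, the mean run time under $K_n$ is at most $m$.*

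A *checkpoint procedure* may start, suspend and resume conditionally independent attempts at the next step. The first attempt to finish supplies $X_n$, and the others are dropped.

Let $\mathcal Q$ now be a class of laws of sequences, with a loss in $[0,1]$. Let $r_n$ be the minimax risk from $(X_1,\dots,X_n)$. Let $\tilde R(c,m)$ be the minimax risk of checkpoint procedures with budget $c$, over all kernels that satisfy Assumption 2 and have $Q\in\mathcal Q$.

**Theorem 4** *If $-n^{-1}\log r_n\to I\in(0,\infty)$, then $-c^{-1}\log\tilde R(c,m)\to(1-e^{-I})/m$.*

The procedure below uses exponential restarts, as Alt et al. (1996) do for a single run. Unlike the stack schedule, it is tuned to $I$.

**Proof.** With independent exponential run times of mean $m$, the number of steps available is Poisson and independent of the sequence. So $\tilde R(c,m)\ge\sup_np_nr_n$, and (8) gives the lower bound on the risk.

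For the upper bound, fix $0<\eta<(1-e^{-I})/m$ and put $\gamma=1-\eta m>e^{-I}$. Abandon each attempt after an independent exponential time of rate $\eta$, and start a fresh one. Stop at time $c$ or after $n^*=\lceil c^2\rceil$ completed steps. Let $N$ be the number of completed steps.

Given the history, let $S$ be the survival function of the run time under the current kernel $K$. An attempt

- finishes with outcome $(dx,dt)$ with probability $e^{-\eta t}K(dx,dt)$;
- is abandoned at age $dt$ with probability $e^{-\eta t}\eta S(t)\,dt$;
- is still running at age $t$ with probability at most $e^{-\eta t}$.

On $\{N=n\}$ with $n<n^*$, the durations of all attempts, including the last, sum to $c$. The exponential factors therefore multiply to $e^{-\eta c}$. Take this factor out and drop the constraint on the durations.

Each abandoned attempt then contributes at most $\int\eta S(t)\,dt\le\eta m$. Summing over the number of abandoned attempts at each of the $n+1$ steps gives at most $\gamma^{-(n+1)}$. The finished attempts contribute their original kernels. Hence, for every event $B$,
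$$P(N=n,\ (X_1,\dots,X_n)\in B)\le e^{-\eta c}\gamma^{-(n+1)}\,Q((X_1,\dots,X_n)\in B).$$

To handle $N=n^*$, ignore the deadline. An accepted step then has conditional law proportional to $e^{-\eta t}K(dx,dt)$, with normalizing constant at least $1-\eta m=\gamma$. So the law of the first $n^*$ accepted outputs is at most $\gamma^{-n^*}$ times their law under $Q$.

On $\{N=n\}$, use a rule whose worst-case risk for $n$ observations is at most $2r_n$. The overall risk is at most
$$2e^{-\eta c}\sum_{n\ge0}\gamma^{-(n+1)}r_n+2\gamma^{-n^*}r_{n^*}.$$
Since $\gamma>e^{-I}$, the series converges and the last term is exponentially small in $c^2$. The risk is thus $O(e^{-\eta c})$. Let $\eta\uparrow(1-e^{-I})/m$. ■

## 3 APPENDIX

### 3.1 Proof for Section 2.2

**Proof.** [**Lemma 2**] Write $u=u_g$ and $U=U_g$, and set $U(x)=0$ for $x<0$. There is a finite measure $\kappa$ on $(0,a]$ with $g(s)=g(a)+\kappa((s,a])$ for $0\le s\le a$. It satisfies
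$$a\,g(a)+\int t\,\kappa(dt)=\int_0^ag\le1 . \tag{11}$$
The renewal equation $u=g+g*u$ becomes
$$u(x)=g(a)U(x)+\int\big(U(x)-U(x-t)\big)\,\kappa(dt),\qquad0\le x\le a . \tag{12}$$

The function $U(x)/x$ is continuous on $(0,a]$ and tends to infinity as $x\downarrow0$. It therefore attains its minimum $r>0$ at some $x_0\in(0,a]$. Put $\Delta(x)=U(x)-rx$. Then $\Delta(x_0)=0$, and $\Delta(x)\ge0$ for all $x\le a$, including negative $x$.

Substitute $U(x)=\Delta(x)+rx$ in (12), drop the term $-\Delta(x-t)$, and use (11). This gives
$$u(x)\le g(0)\Delta(x)+r,\qquad0\le x\le a . \tag{13}$$
Consequently, for $x_0\le x\le a$,
$$0\le\Delta(x)=\int_{x_0}^x(u(y)-r)\,dy\le g(0)\int_{x_0}^x\Delta(y)\,dy .$$
Gronwall's inequality gives $\Delta(a)=0$. By (13), $u(a)\le r=U(a)/a$. ■

### 3.2 Proofs for Section 2.3

**Proof.** [**Proposition 1**] Corollary 1 gives the required lower bound on the exponent.

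For the upper bound fix $b>0$, and put $m_b=E\min(\tau,b)$. For $\epsilon'>\epsilon$ set
$$\vartheta=\epsilon'/m_b,\qquad v=(\sigma^2-\vartheta^2b^2)/m_b .$$
Then $v>0$ when $\epsilon'$ is small. Let $W$ be a Brownian motion with drift $\pm\vartheta$ and variance parameter $v$, independent of $\tau\sim F$. Put $X=W(\min(\tau,b))$. Then $EX=\pm\epsilon'$ and $\mathrm{var}(X)\le vm_b+\vartheta^2b^2=\sigma^2$.

An observer of a single such Brownian motion on $[0,c]$ can imitate any procedure without knowing the sign. The observer generates the $\tau_i$ independently. Whenever a run is advanced at ages below $b$, it is credited with the increment of $W$ over that stretch of computer time. Its output is the sum of its credits.

The length of each stretch is determined by the past, the internal randomness and the $\tau_i$. By the strong Markov property, each credit has the same conditional law as if every run had its own Brownian motion. The imitation is therefore exact.

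An estimate within $\epsilon$ of $EX$ identifies the sign. Every test of the sign based on $W$ over $[0,c]$ errs, under one of the signs, with probability at least $\Phi(-\vartheta\sqrt{c/v})$, where $\Phi$ is the standard normal distribution function. Letting $c\to\infty$ and then $\epsilon'\downarrow\epsilon$ gives
$$\limsup_{c\to\infty}-\frac1c\log R_F(c,\epsilon)\le\frac{\epsilon^2}{2m_b(\sigma^2-\epsilon^2b^2/m_b^2)} .$$
Divide by $\epsilon^2$, let $\epsilon\downarrow0$, and then let $b\to\infty$. ■

**Proof.** [**Proposition 2**] Let $\tau$ be independent of $X$, with survival function
$$S_m(t)=\min\{1,(m/2t)^2\}.$$
Its mean is $m$, and
$$\int_0^\infty-\log S_m(t)\,dm=\int_0^{2t}2\log(2t/m)\,dm=4t . \tag{14}$$

Condition on the internal randomness of the procedure with budget $c$. Let $s_1,s_2,\dots$ be the total times that it gives to its runs if none of them finishes. These do not depend on $m$, and $\sum_is_i\le c$.

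The conditional probability that no run finishes is $\prod_iS_m(s_i)$. The decision made on that event is wrong for at least one of the two laws. By Jensen's inequality,
$$p(c,m)\ge\tfrac12E\prod_iS_m(s_i)\ge\tfrac12\exp\Big(E\sum_i\log S_m(s_i)\Big).$$
Hence
$$\beta(m)\le\liminf_{c\to\infty}\frac1cE\sum_i-\log S_m(s_i).$$
Integrate over $m$, and apply Fatou's lemma and (14). ■
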